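# How Long Does Confounding Error Persist? Metric Entropy and the Regret of History-Independent Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stateful contextual pricing, a policy learned offline maps the date, the stock and a customer's context to a price. Confounded logs bias its discount threshold by a context-dependent amount, and plug-in dynamic programming carries this bias through the season. We ask whether another policy of the same form can shed it. Under binding capacities and a margin condition, the answer is governed by the packing number $N(\delta)$ of the possible true thresholds. With $m$ products and horizon $T$, the minimax regret is at least of order $\min\{T\delta^2,N(\delta)^{1/m}\}$. It is at most of order $T\delta^2$ plus a polynomial in $N(\delta)$, $1/\delta$ and $\log T$. Sublinear regret is therefore possible exactly when the thresholds are totally bounded. For $\alpha$-Hölder errors in $d$ covariates the regret is $\Theta(T/(\log T)^{2\alpha/d})$. For linear error families with $k>m$ parameters, all of which affect the threshold, it is $T^{\max\{1/2,\,k/(k+2m)\}}$ up to logarithmic factors.

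## 1 Introduction

Many operational systems serve independent arrivals from a finite stock. Kallus and Zhou [1] call such problems *stateful*, and show how to learn a policy $\pi_t(a\mid s,x)$ for them from logged data. They also examine what happens when a confounded response model is plugged into the dynamic program. In capacitated pricing, the discount threshold is shifted by a context-dependent term, and errors in the value function can push it further in the same direction. They call this *error persistence*.

Is persistence a defect of the plug-in method, or of history-independent policies as such? Suppose the logs cannot identify the error, however many are collected. A history-independent policy cannot refit its model during the season. Its stock, however, responds to the true demand. The policy might use the stock both to measure the error and to record the measurement. The difficulty is that the error is a function of the context, while the stock is a few integers that must also be sold down on schedule.

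We determine how much can be corrected in this way. For $m$ products and $T$ periods, the results are as follows.

| Class of possible true thresholds | Minimax regret |
|---|---|
| Not totally bounded in $L^2$ | $\Theta(T)$ |
| $\log N(\delta)\asymp\delta^{-\gamma}$ | $\Theta(T/(\log T)^{2/\gamma})$ |
| Polynomial packing numbers | $T^{1-\Omega(1)}$, and only for these classes |
| Generated by a linear family as in Theorem 3, with $k>m$ | $\widetilde\Theta(T^{\max\{1/2,\,k/(k+2m)\}})$ |

The first three rows depend only on the class of optimal thresholds. The response models behind them need not be smooth or parametric. The lower bounds rest on a counting principle: one policy can have regret at most $R$ in only $O(R^m)$ models that call for different decisions. The upper bounds show how to run a search over thresholds inside the inventory.

## 2 Problem setup: Stateful pricing under confounding

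We use the pricing example of [1], allowing several products. There are $m$ products and periods $t=0,\dots,T-1$. The initial stock is $S_0=Tq\in\mathbb Z^m$, where $q$ is fixed, $q_j>0$ and $\sum_jq_j<1$.

Contexts $X_t=(U_t,W_t)$ are i.i.d. The covariates $W$ include the requested product $j(W)$, and each product is requested with positive probability. The variable $U$ is uniform on $[0,1]$ and independent of $W$. It represents the rank of the offline score among customers with the same covariates.

The seller posts a discount price $p_0>0$, posts a full price $p_1>p_0$, or declines the customer. Declining, the usual null price of revenue management [2], is an addition to the example of [1]. It is compulsory when the product is out of stock. At price $p_a$ the customer buys one unit with probability $\mu(a,X_t)$. Let $Y_t\in\{0,e_1,\dots,e_m\}$ be the sale, so that $S_{t+1}=S_t-Y_t$.

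A *rule* $\pi$ maps contexts to distributions over actions. Rules are the actions of the marginal MDP of [1]. Write $r_\mu(\pi)$ for the expected revenue of a rule and $\lambda_\mu(\pi)\in\mathbb R^m$ for its expected sales. The threshold rule $\pi_g$ discounts when $U\le g(W)$ and charges full price otherwise.

**Assumption 1 (Regular model).** For a fixed constant $B$, there are a threshold $g_\mu$ with values in $[1/4,3/4]$ and bid prices $\beta\in[0,p_0]^m$ such that:

1. Capacities bind: $\lambda_\mu(\pi_{g_\mu})=q$.
2. For all $x$, $\mu(1,x)\ge1/B$ and $\mu(0,x)-\mu(1,x)\ge1/B$.
3. For all $x=(u,w)$, the gain from discounting,
$$\Gamma_\mu(x)=(p_0-\beta_{j(w)})\mu(0,x)-(p_1-\beta_{j(w)})\mu(1,x),$$
equals $g_\mu(w)-u$ times a factor in $[1/B,B]$.

**Policies and regret.** A *Markov policy* assigns a rule to each pair $(t,s)$. Its regret $\mathrm{Reg}_\mu$ is the fluid value $Tr_\mu(\pi_{g_\mu})$ minus its expected revenue. For a nonempty class $\mathcal M$ of regular models, define
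$$\mathfrak R_T(\mathcal M)=\inf\ \sup_{\mu\in\mathcal M}\mathrm{Reg}_\mu .$$
The infimum is over Markov policies, which may be drawn at random before the season. The fluid value exceeds the optimal value by $O(T^{1/3}\log T)$ (Appendix A), so the table is the same under either benchmark.

Let $\|\cdot\|$ be the $L^2$ norm under the law of $W$. Let $N(\delta)\le\infty$ be the supremum of the sizes of subsets of $\{g_\mu:\mu\in\mathcal M\}$ whose pairwise distances exceed $\delta$. We write $|\cdot|$ for the Euclidean norm, put $L=\log T$, and take $T$ large. Positive constants $c,C$ depend only on $m$, $q$, $B$, the prices and the context law, unless stated otherwise.

**Example 1 (Unidentified demand error).** Take $p_0=1$, $p_1=2$ and $q_j=\mathbb P(j(W)=j)/2$. For any $\phi$ with $|\phi|\le1/24$, let
$$\mu_\phi(1,x)=\tfrac18+\tfrac u4+\phi(w),\qquad \mu_\phi(0,x)=\mu_\phi(1,x)+\tfrac12 .$$
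Put $\bar\phi_j=\mathbb E[\phi(W)\mid j(W)=j]$. Assumption 1 holds with $B=12$ and
$$\beta_j=\tfrac12-\bar\phi_j,\qquad g_\phi(w)=\tfrac12+2\bar\phi_{j(w)}-4\phi(w),\qquad \Gamma=(g_\phi-u)/4 .$$
Since $2\|\phi-\phi'\|\le\|g_\phi-g_{\phi'}\|\le4\|\phi-\phi'\|$, the thresholds inherit the entropy of the error class.

All these models can produce identical logs. Let the historical price be a fair coin attached to the customer and hidden from the new policy. Let the customer buy with probability $\mu_0(a,x)$ when $a$ agrees with the coin, and with probability $2\mu_\phi(a,x)-\mu_0(a,x)$ otherwise. The logs then have a law free of $\phi$, so to an offline learner they are only a random seed.

## 3 Related work

**Offline learning in stateful systems.** The guarantees of [1], and those of Hu, Li and Wager [3] for state-dependent thresholds, concern responses identified from the logs. The persistence theorem of [1] gives a sufficient condition on the direction of the plug-in error. We study the size of the loss under the best policy of the same form.

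**Online learning with resource constraints.** Ao, Jiang and Simchi-Levi [4] quantify the value of offline information in resource-constrained pricing, for policies that may retain their observations. Dual methods attain $O(\sqrt T)$ regret in online allocation [5], and less under growth conditions [6]. With a constant step and no projection, a dual gradient iterate is a function of date and stock, so these methods are the closest precedent for correction by a Markov policy. They correct one number per resource. An error that varies with the context requires more, and we know of no published rates for Markov policies in that case.

**Memory in the physical state.** Signaling through a controlled state goes back to Witsenhausen [7], and Peshkin, Meuleau and Kaelbling [8] use the environment as memory for reactive policies. The inverse-square cost of confining a buffer, which underlies our count, appears in Berry and Gallager [9]. Our $\sqrt T$ lower bound adapts the uninformative-price argument of Broder and Rusmevichientong [10]. Lemma 2 is a drift bound in the manner of Hajek [11].

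**Entropy and minimax rates.** Classical estimation rates solve $\log N(\delta)\asymp T\delta^2$ [12]. The corresponding equation here is $N(\delta)\asymp(T\delta^2)^m$.

## 4 Correcting the error in the marginal MDP

**Regret decomposition.** Define the loss of a rule by
$$\ell_\mu(\pi)=r_\mu(\pi_{g_\mu})-r_\mu(\pi)-\langle\beta,q-\lambda_\mu(\pi)\rangle .$$
Let $d_\mu(\pi)$ be the probability that $\pi$ and $\pi_{g_\mu}$ take different actions.

**Lemma 1 (Curvature).** For regular $\mu,\mu'$, any rule $\pi$, and any $g$ with values in $[0,1]$:

(a) $c\|g-g_\mu\|^2\le\ell_\mu(\pi_g)\le C\|g-g_\mu\|^2$;

(b) $|\lambda_\mu(\pi)-q|^2\le d_\mu(\pi)^2\le C\ell_\mu(\pi)$;

(c) $\ell_\mu(\pi)+\ell_{\mu'}(\pi)\ge c\|g_\mu-g_{\mu'}\|^2$.

Write $\pi_t$ for the rule used in period $t$.

**Proposition 1.** Every feasible policy has $\mathrm{Reg}_\mu\ge\mathbb E\sum_t\ell_\mu(\pi_t)$. Conversely, take a Markov policy on $\mathbb Z^m$ that ignores stockouts, and modify it to decline everyone once some stock reaches zero. The modified policy is Markov and feasible, and
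$$\mathrm{Reg}_\mu\le C\,\mathbb E\Big[\sum_t\ell_\mu(\pi_t)+|S_T|\Big],$$
where the expectation refers to the unmodified policy.

We may therefore ignore stockouts when constructing policies.

**Steering.** A policy remembers a label by holding the stock near a moving target assigned to that label. Let $\xi_t=\lambda_\mu(\pi_t)-Y_t$, and let $\mathcal E$ be the event that
$$\Big|\sum_{t=t_0}^{t_1-1}\langle\omega_t,\xi_t\rangle\Big|\le6\sqrt{(t_1-t_0)L}\qquad\text{for all }t_0<t_1\le T. \tag{1}$$
Here $(\omega_t)$ ranges over the constant coordinate vectors and the policy's sequences of steering directions, set to zero when it is not steering. Our policies have at most $m$ such sequences, all predictable. By Azuma's inequality, $\mathbb P(\mathcal E^c)=O(T^{-2})$, so $\mathcal E^c$ contributes $O(1)$ in Proposition 1.

**Lemma 2 (Steering at scale $h$).** Let $0<h\le1$, and let a target $z_t$ satisfy $|z_{t+1}-z_t+q|\le h$. Suppose that in periods $t_0,\dots,t-1$ the steering direction $\omega$ is a unit vector along $S-z$, and the rule satisfies $\langle\omega,\lambda_\mu(\pi)-q\rangle\ge4h$. Then on $\mathcal E$,
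$$|S_t-z_t|\le\big(|S_{t_0}-z_{t_0}|-h(t-t_0)\big)_++17L/h .$$
The same statement holds for a single coordinate.

**Searching with the stock.** For each product, the optimal threshold maximizes full-price sales subject to total sales being at least $q_j$. Both requirements ask for enough sales, so each can be tested by whether the stock falls to a preset level. No estimate of $\mu$ or $\beta$ is needed.

Fix $\delta$, and put $\eta=\delta^2$ and $n=\lceil L^2/\eta^2\rceil$. The *candidates* are the functions $g+v$, with $g$ in a largest $\delta$-packing of the thresholds, $v\in\eta\mathbb Z$ and $|v|\le C_1\delta$. List all pairs $(g_i,y_i)$ of a candidate and a level $y_i\in\eta\mathbb Z\cap(0,1]$, in nonincreasing order of $y_i$. The list has length $I\le CN(\delta)\delta^{-3}$.

For product $j$, define quotas, search levels and storage levels by
$$n_0=\lceil n(q_j-2\eta)\rceil,\qquad n_i=\lceil ny_i\rceil,$$
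$$s_1=Tq_j,\qquad s_{i+1}=s_i-n_0-n_i+1,\qquad b_i=s_1-4In+in .$$

**Algorithm 1 (List search).** Run the following for all products in parallel. Here $s$ is the stock of product $j$, and customers are declined whenever no offer is specified. The constants $C_1,C_2,C_3$ are sufficiently large.

For $i=1,\dots,I$:

1. For $n$ periods, use $\pi_{g_i}$ if $s>s_i-n_0$.
2. For $n$ periods, offer full price to customers with $U>g_i(W)$ if $s_i-n_0-n_i<s\le s_i-n_0$.
3. For $\lceil C_2In\rceil$ periods, offer everyone the discount if $s>b_i$ and $s\ne s_{i+1}$.

Let $T_0$ be the time at which the loop ends. For $t\ge T_0$, find the target $b_i-(t-T_0)q_j$ nearest to $s$. Use threshold $g_i+C_3\delta$ if $s$ is above it, and $g_i-C_3\delta$ otherwise.

The schedule is fixed in advance, so this policy is Markov.

## 5 Analysis

**Arbitrary error classes.** Our main result bounds the regret on both sides by the packing numbers of the thresholds.

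**Theorem 1.** For every class $\mathcal M$ of regular models and every $\delta\in(0,1]$,
$$c\min\{T\delta^2,\;N(\delta)^{1/m}\}-1\ \le\ \mathfrak R_T(\mathcal M)\ \le\ C\big(T\delta^2+N(\delta)^2\delta^{-10}\log^2T\big).$$
If the policy also has $K$ memory states, updated arbitrarily from its observations, the lower bound holds with $N(\delta)/K$ in place of $N(\delta)$.

The lower bound compares two volumes. Regret $R$ keeps the stock within about $\sqrt{TR}$ of its fluid path. It cannot confine the stock to fewer than about $(T/R)^{m/2}$ states. Models that need different rules must occupy different states, so only $O(R^m)$ of them fit.

**Corollary 2 (Degrees of persistence).**

(a) If $N(\delta)<\infty$ for all $\delta>0$, then $\mathfrak R_T=o(T)$. Otherwise $\mathfrak R_T=\Theta(T)$.

(b) $\mathfrak R_T=O(T^{1-\gamma})$ for some $\gamma>0$ if and only if $N(\delta)=O(\delta^{-k})$ for some $k$.

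(c) If $\log N(\delta)\asymp\delta^{-\gamma}$ for some $\gamma>0$, then $\mathfrak R_T\asymp T(\log T)^{-2/\gamma}$. Adding $O(\log T)$ bits of memory does not change this rate.

**Example 2 (Smooth confounding).** In Example 1, take $m=1$ and $W$ uniform on $[0,1]^d$. Let $\phi$ range over a small $\alpha$-Hölder ball. Such a ball has $L^2$ log-packing number of order $\delta^{-d/\alpha}$ (see [12]), so
$$\mathfrak R_T\asymp T/(\log T)^{2\alpha/d}.$$
Plug-in dynamic programming with $\phi=0$ uses a constant threshold at each $(t,s)$. Its regret is linear for every nonconstant $\phi$, by Lemma 1 and Proposition 1. Thus a Lipschitz error in one covariate can be removed, but the best possible loss per period decays only as $1/\log^2T$.

**Remark 1 (History-dependent policies).** A policy that keeps its observations can randomize prices and perform all the tests of Algorithm 1 at once by inverse propensity weighting. Hoeffding's inequality and the same proof give regret $O(T\delta^2+\delta^{-4}\log(TN(\delta)/\delta))$. This is $T^{1-\Omega(1)}$ in Example 2. The slow rate there is therefore caused by history independence.

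**Finite-dimensional errors.** For linear families, a more economical search gives the exact exponent.

**Theorem 3.** Let $\mu_\theta=\mu_0+\sum_{i=1}^k\theta_i\phi_i$, where $k>m$ and the functions $\phi_i(a,x)$ are bounded and linearly independent in $L^2$. Suppose that, in a neighborhood of $0$, these models are regular and their thresholds satisfy $\|g_\theta-g_{\theta'}\|\ge c|\theta-\theta'|$. For every sufficiently small fixed $\epsilon>0$, the class $\mathcal M=\{\mu_\theta:|\theta|\le\epsilon\}$ satisfies
$$cT^\kappa\le\mathfrak R_T(\mathcal M)\le CT^\kappa\log^7T,\qquad \kappa=\max\Big\{\frac12,\frac{k}{k+2m}\Big\}.$$
Here the constants may also depend on the family and on $\epsilon$.

The hypotheses hold in Example 1 with one unknown error for each of $k>m$ customer segments. With one product, two segments cost $T^{1/2}$, three cost $T^{3/5}$, and eight cost $T^{4/5}$, up to logarithms.

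The exponent does not depend on which products carry the error. If all eight segments belong to one product, adding a second, correctly modeled product lowers the total regret to $\widetilde\Theta(T^{2/3})$. The two products share no demand and no resource. The second helps because its stock stores part of what is learned about the first.

## 6 Conclusion

Confounding error need not persist under a history-independent policy. Such a policy can act on about $m\log T$ bits of information about the error, and the entropy of the thresholds converts this budget into a regret rate.

Our constructions establish rates and are not tuned for practical horizons. They use binding capacities and the option to decline. We have not determined the exact exponent for $k\le m$, or for finite-dimensional threshold classes with unrestricted response models. For the latter, when $N(\delta)\asymp\delta^{-k}$, Theorem 1 places it between $1-2m/(k+2m)$ and $1-1/(k+6)$.

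## References

[1] N. Kallus and A. Zhou. Stateful offline contextual policy evaluation and learning. arXiv:2110.10081, 2021.

[2] G. Gallego and G. van Ryzin. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science*, 1994.

[3] Y. Hu, S. Li and S. Wager. Optimal targeting in dynamic systems. arXiv:2507.00312.

[4] R. Ao, J. Jiang and D. Simchi-Levi. The value of information in resource-constrained pricing. arXiv:2603.24974.

[5] S. Balseiro, H. Lu and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. arXiv:2011.10124.

[6] W. Gao, D. Ge, C. Sun, C. Xue and Y. Ye. Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761.

[7] H. Witsenhausen. A counterexample in stochastic optimum control. *SIAM Journal on Control*, 1968.

[8] L. Peshkin, N. Meuleau and L. Kaelbling. Learning policies with external memory. *ICML*, 1999.

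[9] R. Berry and R. Gallager. Communication over fading channels with delay constraints. *IEEE Transactions on Information Theory*, 2002.

[10] J. Broder and P. Rusmevichientong. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.

[11] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 1982.

[12] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

---

**Outline of appendix.** Appendix A proves the tools of Section 4. Appendix B proves the lower and upper bounds of Section 5. Throughout, $D_t=S_t-(T-t)q$, so that $D_0=0$, $D_T=S_T$ and $D_{t+1}=D_t+q-Y_t$.

## A Proofs for Section 4

**Proof of Lemma 1.** Give price $p_a$ the value $(p_a-\beta_{j(w)})\mu(a,x)$, and give declining the value $0$. The rule $\pi_{g_\mu}$ maximizes this value pointwise, and $\ell_\mu(\pi)$ is the expected shortfall of $\pi$. The wrong price falls short by $|\Gamma_\mu|\asymp|U-g_\mu(W)|$. Declining falls short by at least $(p_1-p_0)/B$. So every wrong action costs at least $c|U-g_\mu(W)|$.

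Integrating over $U$ between $g(W)$ and $g_\mu(W)$ gives (a).

For (b), put $d=d_\mu(\pi)$. Expected sales differ only where the actions differ, which gives the first inequality. The band $|U-g_\mu(W)|\le d/4$ has probability at most $d/2$. Hence $\ell_\mu(\pi)\ge c(d/4)(d/2)$.

For (c), when $U$ lies between $g_\mu(W)$ and $g_{\mu'}(W)$, every action is wrong for at least one model. Integrate $c\min\{|U-g_\mu|,|U-g_{\mu'}|\}$ over that interval. ∎

**Proof of Proposition 1.** Since $\mathbb E\sum_t(q-\lambda_\mu(\pi_t))=\mathbb ES_T$,
$$\mathrm{Reg}_\mu=\mathbb E\sum_t\ell_\mu(\pi_t)+\langle\beta,\mathbb ES_T\rangle. \tag{2}$$
A feasible policy has $S_T\ge0$, which proves the first claim.

For the second, let $\tau$ be the first time some stock is zero, or $T$ if there is none. Then $q_{\min}(T-\tau)\le|D_\tau|$. The modified policy agrees with the original before $\tau$ and ends with stock $S_\tau=D_\tau+(T-\tau)q$. Losses are bounded, so by (2) its regret is at most $\mathbb E\sum_t\ell_\mu(\pi_t)+C\mathbb E|D_\tau|$.

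In the unmodified process,
$$D_\tau=\mathbb E\Big[S_T+\sum_{t\ge\tau}(\lambda_\mu(\pi_t)-q)\,\Big|\,\mathcal F_\tau\Big].$$
Lemma 1(b) gives $|\lambda_\mu(\pi)-q|\le q_{\min}/2+C\ell_\mu(\pi)$. Therefore
$$\mathbb E|D_\tau|\le\mathbb E|S_T|+\tfrac12\mathbb E|D_\tau|+C\,\mathbb E\sum_t\ell_\mu(\pi_t),$$
and the claim follows. ∎

**Proof of Lemma 2.** In a period $i$, the offset $x=S_i-z_i$ changes by
$$y=\xi_i-(\lambda_\mu(\pi_i)-q)-(z_{i+1}-z_i+q),\qquad |y|\le3 .$$
If $|x|\ge5/h$, then
$$|x+y|\le|x|+\langle\omega_i,y\rangle+\frac{|y|^2}{2|x|}\le|x|-2h+\langle\omega_i,\xi_i\rangle .$$
By (1), the noise over $n$ consecutive periods is at most $6\sqrt{nL}\le hn+9L/h$.

If the offset is never below $5/h$, sum the inequality from $t_0$. If it is below $5/h$ at time $t$, there is nothing to prove. Otherwise, sum from the step after its last visit below $5/h$, when it is at most $8/h$. ∎

**The fluid gap.** If $\mu$ is known, use thresholds $g_\mu\pm Ch$ to steer each stock toward $(T-t)q_j$. Assumption 1(2) gives the drift required by Lemma 2. By Lemma 1 and Proposition 1, the regret is $O(Th^2+L/h)$. Take $h=T^{-1/3}$.

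## B Proofs for Section 5

Both lower-bound arguments below bound the average regret of a fixed policy over finitely many models. They therefore also cover policies drawn at random.

### B.1 Lower bound in Theorem 1

Take $M$ models whose thresholds are more than $\delta$ apart. Fix a policy with memory $H_t\in\{1,\dots,K\}$, so that $\pi_t$ is a function of $(t,S_t,H_t)$. Put
$$R=c_1\min\{T\delta^2,(M/K)^{1/m}\},$$
with $c_1$ small. We may assume $R\ge1$. Call a model *served* if its regret is at most $R$. It suffices to show that at most $M/2$ models are served. Averages over $t$ below are over the integers in $[T/2,T)$.

*Step 1: served models occupy disjoint sets.* In a served model, $\mathbb E\sum_t\ell_\mu(\pi_t)\le R$. Split $D_t$ into its martingale and drift parts. Lemma 1(b) and Cauchy–Schwarz give
$$\mathbb E|D_t|\le2\sqrt T+\sqrt{CTR}\le C\sqrt{TR}.$$
Let $c_0$ be the constant in Lemma 1(c). Let $G_t^\mu$ be the set of pairs $(s,H)$ such that $|s-(T-t)q|\le C'\sqrt{TR}$ and the rule at $(t,s,H)$ has $\ell_\mu<c_0\delta^2/2$. For each $t$, these sets are disjoint across models.

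Take $C'$ large and $c_1$ small. Two applications of Markov's inequality show that, in a served model, the average of $\mathbb P_\mu((S_t,H_t)\in G_t^\mu)$ is at least $3/4$.

*Step 2: each set is large.* Let $n=\lfloor c_2T/R\rfloor$, with $c_1\le c_2\le1/2$, so that $1\le n\le T/2$. Let $Q$ be the law on $\{0,e_1,\dots,e_m\}$ with mean $q$. All its masses are positive. By Lemma 1(b), the law of a sale under $\pi$ has Kullback–Leibler divergence at most $C\ell_\mu(\pi)$ from $Q$.

Compare the law of $(S_{t-n},Y_{t-n},\dots,Y_{t-1})$ with the law that keeps the marginal of $S_{t-n}$ and draws the sales independently from $Q$. By the chain rule and convexity, their divergence is at most $C\sum_{i=t-n}^{t-1}\mathbb E\ell_\mu(\pi_i)$. Its average over $t$ is at most $CnR/T\le Cc_2$. For small $c_2$, Pinsker's and Jensen's inequalities make the average total variation distance at most $1/4$.

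Under the comparison law, the total sales are multinomial. By Stirling's formula, each value has probability at most $Cn^{-m/2}$, and hence so does each value of $S_t$. The projection of $G_t^\mu$ onto the stock has at most $|G_t^\mu|$ points. Thus
$$\tfrac34\le\tfrac14+Cn^{-m/2}\operatorname{avg}_t|G_t^\mu| ,$$
and the average size of $G_t^\mu$ is at least $c(T/R)^{m/2}$.

*Step 3: counting.* For each $t$, the disjoint sets $G^\mu_t$ lie among at most $CK(TR)^{m/2}$ pairs. The number of served models is therefore at most $CKR^m\le Cc_1^mM$, with $C$ independent of $c_1$. This is at most $M/2$ for small $c_1$. Take $M=N(\delta)$, or let $M\to\infty$ if $N(\delta)=\infty$. ∎

### B.2 Upper bound in Theorem 1

The loop of Algorithm 1 has length $T_0\le CI^2n\le CN(\delta)^2\delta^{-10}L^2$. Regret is always $O(T)$, so we may assume that $T_0\le T$ and that $\delta$ is below a small constant. Work on $\mathcal E$ and fix a product $j$.

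Let $\lambda(g)$ and $f(g)$ be the rates of all sales and of full-price sales of product $j$ under $\pi_g$. Put $f^*=f(g_\mu)\ge c$. Let $\ell^j$ and $\|\cdot\|_j$ be the loss and norm restricted to customers requesting $j$. The definition of the loss and the proof of Lemma 1(a) give
$$\ell^j(\pi_g)=(p_0-\beta_j)(q_j-\lambda(g))+(p_1-p_0)(f^*-f(g))\asymp\|g-g_\mu\|_j^2. \tag{3}$$
Also $|\lambda(g)-q_j|\le\|g-g_\mu\|_j$, and $v\mapsto\lambda(g+v)$ has slope in $[c,1]$ while the threshold stays in $[0,1]$.

*Step 1: the stock records the first accepted item.* Suppose round $i$ starts at $s_i$. Call item $i$ *accepted* if the quotas $n_0$ and $n_i$ are both sold in lines 1 and 2. The stock is then exactly $s_{i+1}-1$. Otherwise it is at least $s_{i+1}$.

Sales in line 3 occur at rate at least $c$. By (1), for large $C_2$ that line lasts long enough to sell $4In$ units. Since the stock moves in unit steps, a rejected item ends at $s_{i+1}$ and an accepted item ends at $b_i$. Finally,
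$$b_1<\dots<b_I<s_{I+1}-1,$$
so no later round makes an offer at level $b_i$.

*Step 2: the tests are accurate.* Over at most $n$ periods, (1) bounds the noise in a sales count by $6\sqrt{nL}\le n\eta$. A test that misses its quota runs for all $n$ periods. Hence an accepted item satisfies
$$\lambda(g_i)\ge q_j-3\eta,\qquad f(g_i)\ge y_i-\eta. \tag{4}$$
Conversely, an item with $\lambda(g_i)\ge q_j$ and $f(g_i)\ge y_i+\eta$ is accepted if it is reached.

*Step 3: the first accepted item is good.* Some element of the packing is within $\delta$ of $g_\mu$. For large $C_1$, one of its shifts is a candidate $g$ with $q_j\le\lambda(g)\le q_j+\eta$. This candidate is within $C\delta$ of $g_\mu$, so (3) gives $f(g)\ge f^*-C\eta$.

Thus some item with level at least $f^*-C\eta$ is accepted if it is reached. Because the levels are nonincreasing, a first accepted item $i$ exists and has $y_i\ge f^*-C\eta$. Both coefficients in (3) are nonnegative, so (4) gives $\ell^j(\pi_{g_i})\le C\eta$. Therefore $\|g_i-g_\mu\|_j\le C\delta$.

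*Step 4: the record is retained.* For large $C_3$,
$$\pm\big(\lambda(g_i\pm C_3\delta)-q_j\big)\ge4\delta .$$
At time $T_0$ the stock is on target $i$, and adjacent targets are $n>34L/\delta$ apart. By Lemma 2 and induction on $t$, the stock stays within $17L/\delta$ of target $i$, which remains the nearest one.

The loss after $T_0$ is at most $C\delta^2$ per period, and $|S_{T,j}|\le4In+T_0+17L/\delta\le CT_0$. Summing over products and applying Proposition 1 gives regret at most $C(T\delta^2+T_0)$. ∎

### B.3 Proof of Corollary 2

For (a), fix $\delta$ in Theorem 1 and let $T\to\infty$. In the totally bounded case, then let $\delta\to0$.

For (b), if $N(\delta)=O(\delta^{-k})$, take $\delta^2=T^{-1/(k+6)}$ in the upper bound. Conversely, suppose $\mathfrak R_T=O(T^{1-\gamma})$, where we may take $\gamma<1$. Given small $\delta$, choose $T$ to be a large constant multiple of $\delta^{-2/\gamma}$, rounded so that $Tq$ is integral. Then $cT\delta^2>\mathfrak R_T+1$, and the lower bound forces $N(\delta)\le CT^m=O(\delta^{-2m/\gamma})$.

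For (c), take $\delta=A(\log T)^{-1/\gamma}$. For large $A$ we have $N(\delta)\le T^{1/4}$, and the upper bound is $O(T\delta^2)$. For $K=T^{O(1)}$ and small $A$ we have $N(\delta)\ge KT^m$, and the lower bound is $\Omega(T\delta^2)$. ∎

### B.4 Lower bound in Theorem 3

The hypotheses give $N(\delta)\ge c\delta^{-k}$. Theorem 1 with $\delta=T^{-m/(k+2m)}$ gives $\mathfrak R_T\ge cT^{k/(k+2m)}$.

Since $k>m$, the linear map $\theta\mapsto\lambda_\theta(\pi_{g_0})-q$ has a nontrivial kernel. Choose $\theta$ in it with $|\theta|=\delta=T^{-1/4}$. For every rule $\pi$,
$$|\lambda_\theta(\pi)-\lambda_0(\pi)|\le C\delta\,d_0(\pi).$$
Let $P_0,P_\theta$ be the laws of a sale under $\pi$ in the two models.

If $d_0(\pi)$ is below a small constant, all masses of both laws are bounded below, so $\mathrm{KL}(P_0\|P_\theta)\le C\delta^2d_0(\pi)^2$. For the remaining rules, note that each mass is affine in the parameter and nonnegative on the ball of radius $\epsilon$. Hence $|P_\theta(y)-P_0(y)|\le(\delta/\epsilon)P_0(y)$, and the divergence is at most $C\delta^2$. In both cases Lemma 1(b) bounds it by $C\delta^2\ell_0(\pi)$.

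Under a Markov policy, the two laws of the stock path therefore have divergence at most $C\delta^2\mathrm{Reg}_0$. Either $\mathrm{Reg}_0\ge c\sqrt T$, or their total variation distance is at most $1/2$. The sums $\sum_t\ell_0(\pi_t)$ and $\sum_t\ell_\theta(\pi_t)$ are nonnegative functions of the stock path, and by Lemma 1(c) they add to at least $cT\delta^2$. In the second case, integrating against the minimum of the two path laws gives $\mathrm{Reg}_0+\mathrm{Reg}_\theta\ge c\sqrt T$. ∎

### B.5 Upper bound in Theorem 3

The policy bisects the parameter space and records each outcome in the stock. The targets are spread out slowly, while the policy prices with its current estimate.

*Step 1: steering rules.* We first show that regular models with $\|\mu-\mu'\|_\infty\le h$ satisfy $\|g_\mu-g_{\mu'}\|_\infty\le Ch$. Fix a product $j$, and assume by symmetry that $b=\beta'_j-\beta_j\ge0$. On its contexts,
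$$\Gamma_{\mu'}-\Gamma_\mu=-b\,(\mu(0,\cdot)-\mu(1,\cdot))+O(h).$$
Suppose $b$ exceeds a large multiple of $h$. Evaluating at $u=g_{\mu'}(w)$ gives $g_\mu-g_{\mu'}\ge cb$. Then, under $\mu$, the rule $\pi_{g_{\mu'}}$ sells product $j$ at rate at most $q_j-cb$. This rate is within $h$ of $q_j$, so $b\le Ch$ in all cases. Evaluating again at $u=g_{\mu'}(w)$ proves the claim.

For small $v\in\mathbb R^m$, shift $g_\vartheta$ by a constant of size $O(|v|)$ on each product, obtaining a rule $\pi_{\vartheta,v}$ with $\lambda_\vartheta(\pi_{\vartheta,v})=q+v$. Then
$$|\lambda_\theta(\pi_{\vartheta,v})-q-v|\le C|\theta-\vartheta|,\qquad \ell_\theta(\pi_{\vartheta,v})\le C(|\theta-\vartheta|^2+|v|^2). \tag{5}$$

*Step 2: probes.* A *probe* posts one price on a set of contexts requesting one product, and declines all others. Its sale rate is affine in $\theta$. By linear independence of the $\phi_i$, some $k$ probes have linearly independent linear parts. After an affine change of parameter, we may assume that $\theta_i$ is the sale rate of probe $i$.

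These rates are positive at $\mu_0$. For small $\epsilon$, the class therefore lies in a cube of half-width $h_0=C\epsilon$ on which all models are regular and all coordinates are at least some constant $\rho>0$.

*Step 3: boxes and targets.* Put $h_l=h_02^{-l/k}$. Let $J$ be the largest integer with
$$2^{J/m}L^7\le Th_J^2\qquad\text{and}\qquad h_J\ge T^{-1/4}. \tag{6}$$
For large $T$ we have $0\le J=O(L)$.

Assign a box $\Theta_\nu$ to each binary string $\nu$ of length $l\le J$, starting from the cube. Let $\vartheta$ be the center of $\Theta_\nu$, let $i=1+(l\bmod k)$, and let $r$ be the half-width in coordinate $i$. The children $\nu0$ and $\nu1$ replace that side by
$$[\vartheta_i-r,\ \vartheta_i+r/L]\qquad\text{and}\qquad[\vartheta_i-r/L,\ \vartheta_i+r],$$
respectively. Since $(1+1/L)^J=O(1)$, all half-widths at depth $l$ are of order $h_l$.

Assign labels $\chi(\nu)\in\mathbb Z^m$, starting from $0$. To obtain $\chi(\nu\sigma)$, double coordinate $1+(l\bmod m)$ of $\chi(\nu)$ and add $\sigma$ to it. Labels at depth $l$ are distinct and have norm at most $C2^{l/m}$.

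Put $\Delta_l=L^6/h_l$. At the start of stage $l$, the targets are
$$z(\nu)=o-\Delta_l\chi(\nu),\qquad \nu\in\{0,1\}^l,$$
where the common origin $o$ starts at $S_0$.

All targets move on a deterministic schedule, and the policy always acts on the label of the nearest one. It is therefore Markov. To *steer at scale $h$*, it uses $\pi_{\vartheta,C_0h\omega}$, where $\vartheta$ is the center of that target's box and $\omega$ is a unit vector along $S-z$. During steering, $o$ moves by $-q$ per period.

Choose $C_0$ large, and then $\epsilon$ small enough that these rules exist. If the box contains $\theta$ and has half-widths $O(h)$, then by (5) the rule has the drift required in Lemma 2 and loses $O(h^2)$ per period.

*Step 4: one stage.* We prove that on $\mathcal E$, at the start of stage $l$,
$$|S-z(\nu)|\le L^2/h_l\quad\text{for some }\nu\text{ with }\theta\in\Theta_\nu. \tag{7}$$
This holds for $l=0$. For $l<J$, write $h=h_l$, take $i,\vartheta,r$ as in Step 3, and let $j$ be the product of probe $i$. The stage has three phases. In each, the distance bound we obtain is less than half the separation of the targets. By induction on time, the nearest target is therefore the one being followed.

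*Measure.* For $n=\lceil L^4/h^2\rceil$ periods, apply probe $i$ with probability $\rho/\vartheta_i$ and otherwise decline. The origin and all targets move by $-\rho e_j$ per period, while the true sale rate is $\rho\theta_i/\vartheta_i$. By (1) and (7), the stock stays within $CL^4/h$ of its target. At the end,
$$z_j(\nu)-S_j=n\rho\,\frac{\theta_i-\vartheta_i}{\vartheta_i}+O(L^{5/2}/h).$$
Let $\sigma=1$ if this is positive, and $\sigma=0$ otherwise. If $|\theta_i-\vartheta_i|>r/L$, the first term has size at least $cL^3/h$ and determines the sign. If not, both children contain $\theta$. In either case $\theta\in\Theta_{\nu\sigma}$.

*Separate.* Put $P=L^5/h$. For $\lceil LP\rceil$ periods, the origin and targets stand still. Offer the discount to all customers for product $j$ when $0<z_j(\nu)-S_j<P$, and otherwise decline. If $\sigma=0$, the stock does not move. If $\sigma=1$, then by (1) it falls until $z_j(\nu)-S_j\in[P,P+1)$. It thus ends within $CL^4/h$ of $z(\nu)-\sigma Pe_j$.

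*Spread.* Replace each target by its two children. Relative to $o$, move child $\nu\sigma$ linearly from
$$-\Delta_l\chi(\nu)-\sigma Pe_j\qquad\text{to}\qquad-\Delta_{l+1}\chi(\nu\sigma).$$
Take $\lceil C2^{l/m}L^6/h^2\rceil$ periods, so that all relative speeds are at most $h$, and steer at scale $h$.

The targets stay at least $P/2$ apart. For siblings, the difference is a convex combination of $-Pe_j$ and $-\Delta_{l+1}e_{j'}$ for some $j'$. For other pairs, the parents' labels differ by at least one in some coordinate, and the children's labels differ there in the same direction. Their distance is therefore at least $\Delta_l-P$ throughout.

By Lemma 2, the stock stays within $CL^4/h<P/4$ of target $\nu\sigma$ and ends within $17L/h$ of it. This proves (7) for $l+1$.

*Step 5: holding and contracting.* After reaching depth $J$, hold the targets fixed relative to $o$ and steer at scale $h_J$.

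End the season with contractions for $l=J,\dots,1$. In contraction $l$, keep the depth-$J$ labels and boxes, and reduce the spacing linearly from $\Delta_l$ to $\Delta_{l-1}$. Take $\lceil C2^{J/m}L^6/h_l^2\rceil$ periods and steer at scale $h_l$. The separation is at least $\Delta_l/2$. By Lemma 2, an initial distance of at most $L^2/h_l$ stays below $2L^2/h_l$ and ends below $17L/h_l\le L^2/h_{l-1}$. The label is thus retained throughout.

The stages and contractions take at most $C2^{J/m}L^6/h_J^2$ periods in total, which is less than $T$ by (6). The holding phase fills the remaining time.

*Step 6: regret.* Measuring and separating take at most $CL^6/h_J^2\le CL^6\sqrt T$ periods, each with bounded loss. Each spreading or contraction phase loses at most $C2^{J/m}L^6$, and there are $O(L)$ of them. Holding loses at most $CTh_J^2$.

The origin departs from its fluid velocity only during measuring and separating. Hence $|S_T|\le CL^6(\sqrt T+2^{J/m})$. Proposition 1 and (6) now give
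$$\mathrm{Reg}_\theta\le C\big(L^6\sqrt T+Th_J^2\big).$$
One of the conditions in (6) fails at $J+1$. If it is the second, then $Th_J^2\le4\sqrt T$. If it is the first, then $h_J^{2+k/m}\le CL^7/T$, so $Th_J^2\le CL^7T^{k/(k+2m)}$. In either case the regret is at most $CT^\kappa\log^7T$. ∎
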